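# Hear Both Sides, Slowly: How Many Rounds Deliberating Jurors Need

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the deliberation model of Bauer and Haret, $n$ agents each sample $k$ of $m$ evidence items, and those who oppose the majority disclose evidence for their side. Their jury theorem, for fixed $m$ and $n\to\infty$, needs only two rounds. We determine how much any chair can improve this procedure by choosing speakers, cutting them off, and announcing a verdict that has at least one supporter. We let $m\to\infty$, with $k/m$ tending to a constant in $(0,1)$, with $n$ larger than every power of $\ln m$, and with a contest too close for a silent vote to be reliable. A reliable verdict then has a sharp threshold at $\sqrt{m(m-k)/(2k\ln n)}$ rounds. A fraction $\gamma<1$ of these rounds, used optimally, gives the limiting accuracy of the best silent rule on a jury $(1-\gamma)^{-2}$ times as large.

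## 1 Introduction

A group may hold all the evidence it needs and still decide badly, because the evidence never reaches the table [11]. When people speak only to defend their own view, disagreement is what brings evidence out. Persuasion destroys disagreement, so a speech that works too well leaves nobody to reply.

Bauer and Haret [2] make this tension precise. Of $m$ evidence items, $\ell>m/2$ support the better alternative. Each agent samples $k$ items, and dissenters disclose everything they have for their side. For fixed $m$, odd $k$ and $n\to\infty$, the group goes wrong if $k\le m-\ell$. For larger $k$, outside a narrow window, it is right within two rounds.

In that limit, however, the majority is already right before anyone speaks. Deliberation is needed when the contest is close relative to the size of the jury. Can a short deliberation succeed there too, given a well-designed procedure? We show that it cannot, and find how long it must be.

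**Contributions.** We add a chair who controls the floor, sees how many undisclosed items every agent holds for each side, and may announce any verdict that some agent supports. Let $d=2\ell-m$, let $k/m\to\kappa\in(0,1)$, and put

$$\rho=\frac{\kappa}{1-\kappa},\qquad r^*=\sqrt{\frac{m}{2\rho\ln n}}.$$

Suppose that $\rho nd^2/m\to c<\infty$ and that $n$ outgrows every power of $\ln m$. We prove that the best accuracy achievable in $(\gamma+o(1))r^*$ rounds tends to

$$\Phi\!\left(\frac{\sqrt c}{1-\gamma}\right)\ \text{ if }\gamma<1,\qquad\quad 1\ \text{ if }\gamma>1,$$

where $\Phi$ is the standard normal distribution function. In particular, a bounded number of rounds gains nothing, in the limit, over the best silent rule. The lower bound on rounds holds for every adaptive chair. The matching procedure works on both sides of the threshold $k=m-\ell$.

**Related Literature.** The sampling model and the dissent rule come from [2]. Varying how much agents disclose, and in what order, goes back to Chingoma and Haret [3], who give correctness guarantees for particular protocols and study their length by simulation. Other models identify conditions under which discussion helps a vote [4,5,9]. We know of no earlier lower bound on the rounds needed by all protocols in this model.

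Aaronson [1] studies the length of conversations between Bayesians, with agreement rather than accuracy as the goal. Our proofs adapt two standard tools: exponential potentials, as used in load balancing [10], and Le Cam's normal approximation of likelihood ratios [12].

**Outline.** Section 2 gives the model, Section 3 the lower bound, and Section 4 the matching procedure and the main theorem. Section 5 discusses limitations. All proofs are in the Appendix.

## 2 Model

There are two alternatives, $a$ and $b$, and $m$ evidence items. In *world $a$*, $\ell$ items support $a$ and $\ell-d$ support $b$, where $d\ge1$. In *world $b$* the numbers are reversed. The two worlds are equally likely. Each of $n$ agents independently draws a uniformly random set of $k$ items.

An agent knows their own items and all public ones. The *margin* $M_j$ of agent $j$ is the number of $a$-items that $j$ knows minus the number of $b$-items. Agent $j$ *supports* $a$ if $M_j>0$, supports $b$ if $M_j<0$, and otherwise abstains. A majority vote opens each round, and the supporters of the loser are that round's *dissenters*. After a tie there are none.

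A round consists of any number of *steps*. In a step the *chair* names a dissenter who holds an undisclosed item for their side. This *speaker* makes one such item public, chosen uniformly at random. The other agents are *listeners*. We speak of $a$-steps and $b$-steps, and likewise for rounds.

The chair knows $m,\ell,k,n$, but not the world. She always sees the numbers $x_j$ and $y_j$ of undisclosed $a$-items and $b$-items held by each agent $j$. The *history* is the record of these numbers and of her actions. Based on it she chooses speakers, closes rounds, stops, and announces a verdict.

The verdict counts as correct if it is the better alternative and at least one agent supports it. Without the second condition, the chair could let one side say everything, compare the count with $\ell$, and overrule a unanimous jury.

We write $\mathrm{Acc}(r)$ for the largest probability of a correct verdict over all chairs who use at most $r$ rounds. We may assume that chairs are deterministic. The procedure of [2] corresponds to the chair who lets every dissenter finish and announces the majority's choice.

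For bookkeeping, let

$$U=\ell-\#\{\text{public $a$-items}\},\qquad V=\ell-\#\{\text{public $b$-items}\},\qquad R=U+V.$$

The true numbers $(u,v)$ of undisclosed items are $(U,V-d)$ in world $a$ and $(U-d,V)$ in world $b$. The *public lead* of $a$ is $V-U$, and

$$M_j=(V-y_j)-(U-x_j).$$

The jury is *split* if both alternatives have supporters. An alternative that loses all its supporters never has another item disclosed, so it never regains any.

Limits are taken as $m\to\infty$ with $k/m\to\kappa\in(0,1)$. Error terms are uniform over chairs, and *with high probability* means with probability $1-o(1)$. Our main assumption is

$$\rho nd^2/m\to c\in[0,\infty),\qquad \ln n/\ln\ln m\to\infty. \tag{C}$$

Several results need only its consequence

$$n\to\infty,\qquad \ln n=o(m),\qquad d=O(\sqrt m). \tag{W}$$

**Example 1.** Take $d=1$, $n\sim\sqrt m$, and odd $k\sim 3m/4$, which is in the two-round range of [2]. With high probability every item is held by some agent. Yet Theorem 1 below shows that no chair beats a coin toss, in the limit, with $0.99\sqrt{m/(3\ln m)}$ rounds. With $1.01\sqrt{m/(3\ln m)}$ rounds, the majority can be made right with high probability.

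## 3 A Speed Limit for Deliberation

**A single step.** Give agent $j$ a *position* $Z_j$, and the group a *threshold* $\theta$:

$$Z_j=\ln\frac{1-y_j/V}{1-x_j/U},\qquad \theta=\ln\frac UV.$$

We use these only where the logarithms are finite. Note that

$$Z_j-\theta=\ln\Big(1+\frac{M_j}{U-x_j}\Big),\qquad |U-V|=R\tanh\frac{|\theta|}2. \tag{1}$$

So agents above the threshold support $a$, and agents below it support $b$.

**Lemma 1.** *Fix the world and any rule for choosing speakers and sides from the history. Given the history, the following hold in an $a$-step, and symmetrically in a $b$-step.*

*(a) Each listener $j$ already holds the item with probability $x_j/u$, independently of the others.*

*(b) For the speaker $i$, the difference $Z_i-\theta$ does not change.*

*(c) If $d=o(R)$ and listener $j$ has $U-x_j,\ V-y_j=\Omega(R)$, then the change $\Delta$ in $Z_j$ satisfies*

$$|\Delta|=O(1/R),\qquad \mathbb E\Delta=O(d/R^2),\qquad \operatorname{Var}\Delta=(1+o(1))\frac{x_j}{(U-x_j)U^2}.$$

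Thus the speaker travels with the threshold, while listeners stay in place up to noise.

To control the noise, fix $\alpha\in(0,1)$ and put $\bar\kappa=k/m+(\ln n/m)^{1/4}$. Call a state *regular* if $x_j\le\bar\kappa U$ and $y_j\le\bar\kappa V$ for all $j$.

**Lemma 2.** *Under (W), with high probability every state reached with $\min(U,V)\ge\alpha m/2$ is regular.*

**A single round.** Call a state *live* if it is regular, the jury is split, and $\min(U,V)\ge\alpha m/2$. Let $\tau$ be the number of steps made when the state first fails to be live or the chair stops.

A round that keeps the jury split cannot carry the threshold past the most extreme opponent. A chair might therefore try to create extreme opponents. She can move an agent across the whole range of positions by letting them speak, and then keep those whom the noise pushes further out. Since she chooses adaptively, a union bound over agents does not rule this out. The next lemma does.

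**Lemma 3.** *Under (W), with high probability, at all times up to and including $\tau$,*

$$|U-V|\le(1+o(1))\sqrt{2\rho R\ln n}.$$

The reason is convexity. A speaker for $a$ starts above the threshold and moves down with it. A speaker for $b$ starts below it and moves up with it. For $\lambda>0$, either move lowers

$$\Psi=\sum_j e^{\lambda Z_j}-e^{\lambda\theta}.$$

Only the listeners' noise can raise $\Psi$.

**The whole deliberation.** Each round moves the public lead in one direction, so Lemma 3 limits how much a round can disclose.

**Proposition 1.** *Assume (W), $r/r^*\to\gamma<1$ and $\alpha<(1-\gamma)^2$. For every chair using at most $r$ rounds, the following holds with high probability. At time $\tau$ we have $\min(U,V)\ge\alpha m/2$, and either the chair has stopped or the jury is not split. Consequently, one alternative never has more than $\ell-\alpha m/2$ of its items disclosed.*

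For bounded $r$ we have $\gamma=0$, so one side discloses only $o(m)$ items. This holds even for juries of size $e^{o(m)}$.

The chair could still try to infer the world from the counts she sees. The next result limits that inference.

**Proposition 2.** *Under (C), if $r/r^*\to\gamma<1$, then $\limsup\mathrm{Acc}(r)\le\Phi\big(\sqrt c/(1-\gamma)\big)$.*

## 4 A Relay That Meets the Limit

To match Lemma 3, the threshold must swing between nearly the most extreme positions in the jury. There may be far fewer extreme agents than rounds, so they must be reused. This is possible because a speaker who starts at one extreme finishes at the other.

**The relay.** Fix $0<\delta<\min(\kappa,1-\kappa)/10$ and a target $R_f$ with $d^2n^\delta\le R_f\le m$. Set aside $\lceil(2/\delta)\ln(2m)\rceil$ disjoint *batches* of $\lceil n^{1-\delta}\rceil$ agents. The remaining agents form the *audience* and never speak. Under (C) there are $(1-o(1))n$ of them.

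The following *script* runs in *epochs*, each using a new batch. Let $S$ be the value of $R$ when the epoch begins, and put $\sigma=\sqrt{\kappa(1-\kappa)S}$ and $w=(1-\delta)\sqrt{2\ln n}$.

1. Choose three agents from the batch, with margins in $(0,\sigma]$, in $[-(w+1)\sigma,-w\sigma)$, and in $(w\sigma,(w+1)\sigma]$.
2. They speak cyclically in this order, one per round. The sides alternate, starting with $a$. A round closes when the next speaker is one item from indifference, that is, has margin $-1$ in an $a$-round or $+1$ in a $b$-round.
3. The first $b$-round that begins after at least $\delta S/2$ steps of the epoch is the epoch's last. It closes early, when $U-V=\lceil2\sqrt S/(1-\kappa)\rceil$.

The script ends at the first moment when $R\le R_f$ and $U=V$.

The *relay* follows this script if $b$ wins the initial vote, and its mirror image if $a$ wins. It stops if the initial vote is tied, an instruction cannot legally be carried out, or the rounds run out.

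**Why it works.** We analyze each script on its own, ignoring the votes, and check afterwards that all its speakers are dissenters. A script never consults the audience or the unused batches, so the next lemma applies to them.

**Lemma 4.** *Fix the world and a set of public items chosen independently of agent $j$'s draw.*

*(a) With the plus sign in world $a$ and the minus sign in world $b$,*

$$\mathbb EM_j=\Big(1-\frac km\Big)(V-U)\pm\frac{kd}m,\qquad \operatorname{Var}M_j=\frac{k(m-k)}{m(m-1)}\Big(u+v-\frac{(u-v)^2}m\Big).$$

*Assume also that $n\to\infty$, $R\ge d^2n^\delta/2$ and $|U-V|=O(\sqrt R)$. Put $\sigma=\sqrt{\kappa(1-\kappa)R}$.*

*(b) We have $x_j,y_j=(\kappa/2+o(1))R$, except with probability $\exp(-n^{\Omega(1)})$.*

*(c) For $0\le q\le\sqrt{2\ln n}$, each of the two events $\pm M_j\in(q\sigma,(q+1)\sigma]$ has probability $\Omega(e^{-(1+\delta)q^2/2})$.*

Part (c) supplies the three speakers. Each handover then costs a little amplitude, but the total loss over an epoch is negligible.

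**Lemma 5.** *Assume (C), and let an epoch begin with $S\ge R_f/2$ and $0\le U-V=O(\sqrt S)$. With probability $1-n^{-\Omega(1)}$ it can be run to its end, and:*

*(a) it has between $\delta S/2$ and $\delta S$ steps, and each round has $o(S)$ steps;*

*(b) every round but the last ends with a public lead of at least $(1-3\delta)\sqrt{2\rho S\ln n}$ for the speaker's side;*

*(c) the jury is split whenever $U=V$.*

Such a lead wins over most of the audience, which makes the next speaker a dissenter.

**Proposition 3.** *Under (C), with high probability the relay completes its script, provided it is allowed*

$$\left(\frac{1-\sqrt{R_f/m}}{1-3\delta}+o(1)\right)r^*$$

*rounds, for a suitable $o(1)$ term. It ends with a split jury, $U=V$ and $R=(1-o(1))R_f$.*

Combining this with Proposition 2 gives the main result.

**Theorem 1.** *Assume $k/m\to\kappa\in(0,1)$ and (C), and let $r/r^*\to\gamma$.*

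*(a) If $0\le\gamma<1$, then $\mathrm{Acc}(r)\to\Phi\big(\sqrt c/(1-\gamma)\big)$.*

*(b) If $\gamma>1$, then $\mathrm{Acc}(r)\to1$. This is achieved by the relay followed by a simple majority vote.*

The restriction to finite $c$ excludes only contests that need no deliberation.

**Remark 1.** If $n\to\infty$ and $nd^2/m\to\infty$, the initial majority is correct with high probability.

## 5 Discussion

In close contests the two-round guarantee of [2] does not extend to juries satisfying (C), however they are chaired. On the other hand, a chair with enough time removes the barrier at $k=m-\ell$. Under (C), sampling any fixed fraction of the evidence is enough, and that fraction affects the number of rounds only through the factor $\sqrt{(1-\kappa)/\kappa}$.

The lower bound never uses the fact that speakers oppose the majority. It needs only that they support the side they speak for. It therefore also covers procedures in which any supporter may be called at any time, with $r$ counting maximal runs of steps for one side.

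Our results assume uniform sampling, $k$ proportional to $m$, and speakers who choose among their supporting items at random. We have not analyzed the window around $\gamma=1$. The relay also needs to see margins, and we do not know how many rounds are needed by a chair who sees only votes.

## Appendix

Besides the maximal Azuma inequality and the Berry–Esseen theorem, we use the following facts.

- **(F1)** If $X$ is a sum of $h$ independent $[0,1]$-valued variables, or is hypergeometric with $h$ draws, then $\Pr[|X-\mathbb EX|\ge t]\le2e^{-2t^2/h}$ [8]. In a hypergeometric law the numbers of draws and of successes are interchangeable.
- **(F2)** A hypergeometric variable $X$ is distributed as a sum of independent Bernoulli variables [13]. Hence $\ln\mathbb Ee^{\nu(X-\mathbb EX)}\le(\frac12+o(1))\nu^2\operatorname{Var}X$ when $\nu=o(1)$.
- **(F3)** Let $X$ be hypergeometric with population $P\to\infty$, mean $\mu$ and variance $s^2$, with the fractions of draws and of successes bounded away from $0$ and $1$. Then $\Pr[X=i]\sim e^{-(i-\mu)^2/2s^2}/\sqrt{2\pi s^2}$, uniformly over integers with $|i-\mu|\le P^{3/5}$. This follows from the de Moivre–Laplace theorem [6, Ch. VII], by writing $X$ as one of two independent binomials conditioned on their sum.
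- **(F4)** A nonnegative supermartingale $X$ ever exceeds $t$ with probability at most $\mathbb EX_0/t$.
- **(F5)** If martingale differences are uniformly $o(1)$ and their conditional variances sum to $I+o(1)$ for a constant $I>0$, then their sum tends in law to $\mathcal N(0,I)$ [7, Ch. 3].

**Proof (Lemma 1).** (a) Condition also on the identities of the disclosed items. We claim that the agents' sets of undisclosed $a$-items and $b$-items are independent, each uniform among the sets of its size. This holds initially.

If it holds before a step, the disclosed item is a uniform element of a uniform set. So it is uniform among the $u$ undisclosed $a$-items and independent of the listeners' sets, which gives (a). Conditioning on this item and on who held it leaves the remaining sets independent and uniform.

(b) Neither $U-x_i$ nor $V-y_i$ changes.

(c) Let $\xi$ indicate that the item is new to $j$, so that $\mathbb E\xi=1-x_j/u$. Then

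$$\Delta=\ln\Big(1-\frac1U\Big)-\xi\ln\Big(1-\frac1{U-x_j}\Big)=\frac{\xi}{U-x_j}-\frac1U+O(R^{-2}).$$

Its mean is $\frac{x_j/U-x_j/u}{U-x_j}+O(R^{-2})$, and its variance is $(1+o(1))\frac{x_j(u-x_j)}{u^2(U-x_j)^2}$. Now use $0\le U-u\le d$. ∎

**Proof (Lemma 2).** Put $\eta=(\ln n/m)^{1/4}$. Initially $x_j/u$ has mean $k/m$. By Lemma 1(a), its conditional mean is unchanged when $j$ listens, and it cannot increase when $j$ speaks. While $U\ge\alpha m/2$, it has at most $m$ increments, each of size $O(1/m)$.

By (F1) and Azuma's inequality, it exceeds $k/m+\eta$ during this period with probability at most $e^{-\Omega(\eta^2m)}=e^{-\Omega(\sqrt{m\ln n})}=o(1/n)$. The same holds for $y_j/v$. Take a union bound and use $u\le U$, $v\le V$. ∎

**Proof (Lemma 3).** Fix either world. The claim is trivial when $\tau=0$. Put $H=1/U+1/V$, which increases with time and is $\Theta(1/m)$ up to $\tau$.

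Let $C$ be a large constant, and let $\lambda$ be an integer multiple of $\sqrt m$ in $[C^{-1}\sqrt{m\ln n},\,C\sqrt{m\ln n}]$. There are $O(\sqrt{\ln n})$ such values, and (W) gives $d=o(\lambda)$ and $\lambda=o(m)$. Write

$$W_j=e^{\lambda Z_j},\qquad G=e^{\lambda\theta},\qquad \Psi=\sum_jW_j-G.$$

Primes denote values after the next step.

*Noise.* We claim that, for a deterministic $\beta=(\rho/2+o(1))\lambda^2$,

$$\mathbb E[W_j\mathbf 1_{\tau>0}]\le2e^{\beta H}\ \text{ at time }0,\qquad \mathbb E[W_j'\mid\text{history}]\le e^{\beta(H'-H)}W_j, \tag{2}$$

where the second bound is for a listener in a live state.

In an $a$-step, regularity gives $x_j/(U-x_j)\le\rho+o(1)$. Since $\lambda\Delta=o(1)$, Lemma 1(c) gives

$$\ln\mathbb Ee^{\lambda\Delta}\le O(\lambda d/m^2)+(\rho/2+o(1))\lambda^2/U^2.$$

The first term is $o(\lambda^2/U^2)$, and $H'-H\ge1/U^2$. A $b$-step is the same with $V$. This proves the second bound.

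At time $0$, regularity and $x_j+y_j=k$ force $x_j,y_j=k/2+o(m)$. By (1), $W_j\le1+e^{\nu M_j}$ for a deterministic $\nu=(2+o(1))\lambda/((1-\kappa)m)$. The variable $M_j=2x_j-k$ has mean $O(d)$ and variance $(1+o(1))\kappa(1-\kappa)m$. So (F2) gives $\ln\mathbb Ee^{\nu M_j}\le(2\rho+o(1))\lambda^2/m$. As $H_0\sim4/m$, the first bound follows.

*The speaker.* Consider a step from a live state, with speaker $i$. Put $f=e^{\beta(H'-H)}=1+O(\lambda^2/m^2)$ and $g=G'/G$. Lemma 1(b) gives $W_i'=gW_i$. Hence

$$\mathbb E[\Psi'\mid\text{history}]\le f\sum_{j\ne i}W_j+g(W_i-G)=f\Psi-L,\qquad L=(g-f)(G-W_i).$$

In an $a$-step, $g<1\le f$ and $W_i>G$, so $L\ge0$. In a $b$-step, $W_i<G$ and $g-1\ge\lambda/V$, whereas $f-1=o(\lambda/m)$. So in a $b$-step

$$L\ge\tfrac12(g-1)(G-W_i)\ge0. \tag{3}$$

In a live state some margin is at least $1$, and one step later it is at least $0$. So on $\{\tau>0\}$ we have $\Psi\ge0$ up to and including $\tau$. It follows that

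$$X_s=\mathbf 1_{\tau>0}\Big(e^{-\beta H_s}\Psi_s+\sum_{t<s}e^{-\beta H_{t+1}}L_t\Big),$$

stopped at $\tau$, is a nonnegative supermartingale. By (2), $\mathbb EX_0\le2n$. By (F4), with probability $1-O(1/\sqrt{\ln n})$ we have $X_s\le n\ln n$ for all $s\le\tau$ and all our values of $\lambda$. Assume this event.

*The threshold.* Fix $s\le\tau$ and put $T=(n\ln n)e^{\beta H_s}$. Then $\Psi_t\le T$ for $t\le s$, and $\sum_{t<s}L_t\le T$.

Consider a $b$-step before time $s$ that starts with $G\ge2T$. Some listener supports $a$ and so has $W_j>G$. Therefore $W_i\le\Psi\le G/2$, and (3) gives $G'-G\le4L$. Such steps raise $G$ by at most $4T$ in total.

Moreover, $G_0=1$, every $a$-step lowers $G$, and no step more than doubles it. Counting from the last time at which $G<2T$, we get $G_s\le8T$. That is,

$$\theta_s\le\frac{\ln(8n\ln n)}\lambda+\Big(\frac\rho2+o(1)\Big)\lambda H_s.$$

One of our values of $\lambda$ is $(1+o(1))\sqrt{2\ln n/(\rho H_s)}$. It gives $\theta_s\le(1+o(1))\sqrt{2\rho H_s\ln n}$. Exchanging $a$ and $b$ gives the same bound for $-\theta_s$.

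In particular $\theta_s=o(1)$, so $H_s\sim4/R_s$. The lemma now follows from (1). ∎

**Proof (Proposition 1).** Assume the events of Lemmas 2 and 3, and write the latter's bound as $|U-V|\le\omega\sqrt R$, with $\omega\sim\sqrt{2\rho\ln n}$. Suppose a round, cut at $\tau$ if necessary, takes $(U,V,R)$ to $(U',V',R')$. It changes only one of $U$ and $V$, so

$$R-R'\le|U-V|+|U'-V'|\le\omega\big(\sqrt R+\sqrt{R'}\big).$$

Each round thus lowers $\sqrt R$ by at most $\omega$, and $\sqrt{R_\tau}\ge(1-\gamma-o(1))\sqrt m$. Since $U_\tau\sim V_\tau$, both exceed $\alpha m/2$. The state at $\tau$ is then regular, so either the chair has stopped or the jury is not split. In both cases at least one side discloses nothing further. ∎

**Proof (Proposition 2).** Fix $\alpha<(1-\gamma)^2$. Guess the world from the history up to $\tau$ as follows. If exactly one alternative has supporters, guess it. Otherwise guess the chair's verdict if she has stopped, and guess arbitrarily if she has not. By Proposition 1, the chair's accuracy exceeds that of this guess by at most $o(1)$. We bound the accuracy of every such guess.

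Condition on all initial margins satisfying $|M_j|\le\sqrt m\ln n$. By (F1) this has probability $1-o(1)$. Each agent's condition is equally likely in the two worlds, so independence and likelihood ratios are unaffected.

Reveal the history one observation at a time: first $x_1,\dots,x_n$, and then, for each step and each listener, whether the listener held the item. The chair's actions are functions of earlier observations. Let $\zeta$ be the conditional log-likelihood ratio of an observation, for world $a$ against world $b$.

For an initial count,

$$\zeta=\sum_{h=0}^{d-1}\ln\frac{\ell-h-y_j}{\ell-h-x_j}=(1+o(1))\frac{2dM_j}{(1-\kappa)m}.$$

So $|\zeta|=O(\ln n/\sqrt n)$, and its second moment is at most $(\rho+o(1))d^2H_0$.

In an $a$-step, listener $j$ holds the item with probability $p=x_j/U\le\bar\kappa$ in world $a$, and $x_j/(U-d)$ in world $b$. Thus $\zeta=-(1+o(1))\frac dU$ if $j$ holds it, and $\zeta=(1+o(1))\frac p{1-p}\frac dU$ otherwise. Its conditional second moment is

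$$(1+o(1))\frac p{1-p}\cdot\frac{d^2}{U^2}\le(\rho+o(1))d^2(H'-H).$$

A $b$-step is symmetric. Every $\zeta$ is uniformly $o(1)$, so second moments in the two worlds agree up to a factor $1+o(1)$. Along every history they sum to at most

$$(\rho+o(1))nd^2H_\tau\le4c/\alpha+o(1).$$

Fix $I>4c/\alpha$. Append independent coin tosses, with heads probability $\frac12+\frac1m$ in world $a$ and $\frac12-\frac1m$ in world $b$, until the sum of conditional second moments (computed in world $a$) first reaches $I$. Extra observations can only help the best guess.

Conditionally on the past, $\mathbb Ee^{-\zeta}=1$ in world $a$ and $\mathbb Ee^{\zeta}=1$ in world $b$. Taylor expansion gives $\mathbb E\zeta=\pm(\frac12+o(1))\mathbb E\zeta^2$, respectively. By (F5), the total log-likelihood ratio tends in law to $\mathcal N(\pm I/2,I)$.

The best guess follows its sign and has limiting accuracy $\Phi(\sqrt I/2)$. Let $I\downarrow4c/\alpha$ and $\alpha\uparrow(1-\gamma)^2$. ∎

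**Proof (Lemma 4).** (a) The difference $x_j-y_j$ is a sum of $k$ draws without replacement from $u$ values $+1$, $v$ values $-1$, and $m-u-v$ zeros. Also $M_j=V-U+x_j-y_j$.

(b) By (F1), $x_j$ and $y_j$ are within $R^{2/3}$ of their means, except with probability $4e^{-2R^{1/3}}$.

(c) Condition on $x_j+y_j=k'$. By (b) we may restrict to $k'=(\kappa+o(1))R$. Then $x_j$ is hypergeometric with population $u+v$, with $u$ successes and $k'$ draws. So $M_j=V-U+2x_j-k'$ has conditional mean $O(\sigma)$ and variance $(1+o(1))\sigma^2$.

Since $\sigma\sqrt{\ln n}=o(R^{3/5})$, we may sum (F3) over the $\Theta(\sigma)$ relevant values of $x_j$. This gives probability $\Omega\big(e^{-(1+o(1))(q+O(1))^2/2}\big)$, which suffices. ∎

**Proof (Lemma 5).** By Lemma 4(c), a member of the batch falls in each of the three intervals with probability $\Omega(n^{-(1-\delta)(1-\delta^2)})$. The batch has at least $n^{1-\delta}$ independent members. So, except with probability $\exp(-n^{\Omega(1)})$, the three agents exist and all members satisfy Lemma 4(b).

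Follow the epoch for at most $\delta S$ steps. By the choice of $\delta$, the three agents keep $x_j$, $y_j$, $U-x_j$ and $V-y_j$ of order $S$. So they do not run out of items, and Lemma 1(c) applies.

At any time two of the three are listening. Let $Z^-$ and $Z^+$ start as the positions of the second and third agent. At a handover, the outgoing speaker takes over the label of the incoming one. By (1), initially $Z^\pm=\pm(1+o(1))z$ and $\theta=o(z)$, where

$$z=(1-\delta)\sqrt{8\rho\ln n/S}.$$

Halt the analysis if $|Z^+-z|$ or $|Z^-+z|$ exceeds $\delta z$.

Until then, an $a$-round moves $\theta$ down towards $Z^-$, and a $b$-round moves it up towards $Z^+$. In each case this is the next speaker's position. Margins change by at most one per step, so the round closes before $\theta$ passes that position, and by (1) it closes within $O(1/S)$ of it. A step moves $\theta$ by $\Theta(1/S)$. Hence every round has $O(zS)$ steps, every round closed by rule 2 has $\Omega(zS)$ steps, and there are $O(1/z)$ rounds.

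Up to and including the halt, $Z^\pm$ changes in three ways.

- *Handovers.* A speaker's margin stays constant while speaking. So the first handover exchanges agents with margins $O(\sigma)$, and later ones exchange agents with margins $\pm1$. By (1), the total change is $O(S^{-1/2})+O(1/(zS))$. This is $o(z)$ because $z^2S=\Theta(\ln n)$.
- *Drift.* By Lemma 1(c), the conditional means total $O(d/S)=o(z)$.
- *Noise.* The rest is a martingale with at most $S$ increments of size $O(1/S)$. By Azuma's inequality, its absolute value ever exceeds $\delta z/2$ with probability $e^{-\Omega(z^2S)}=n^{-\Omega(1)}$.

So with probability $1-n^{-\Omega(1)}$ there is no halt.

The last round starts with $U<V$ and raises $U-V$ by one per step. It reaches its target, which is $O(\sqrt S)=o(zS)$, before rule 2 would close it. Since $zS=o(S)$, this happens within $\delta S$ steps of the epoch's start, proving (a).

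Every other round ends with $|\theta|\ge(1-\delta-o(1))z$ and $R\ge(1-\delta)S$. By (1), the lead is at least $((1-\delta)^3-o(1))\sqrt{2\rho S\ln n}$, proving (b). Finally, $Z^-<0<Z^+$ proves (c). ∎

**Proof (Proposition 3).** Consider either script. As long as the conclusions of Lemma 5 hold, every completed round passes through $U=V$ and has $o(S)$ steps. So every epoch begins with $S\ge R_f/2$, and the script ends with $R=(1-o(1))R_f$. Rule 3 ensures the lemma's other hypothesis.

Each completed epoch multiplies $R$ by at most $1-\delta/2$, so there are enough batches. The total failure probability is $n^{-\Omega(1)}\ln m=o(1)$.

Apart from the first and last round of each epoch, a round reverses the lead of Lemma 5(b). It therefore has at least $2(1-3\delta)\sqrt{2\rho S\ln n}$ steps, and lowers $\sqrt R$ by at least $(1-3\delta)\sqrt{2\rho\ln n}$. There are only $O(\ln m)=o(r^*)$ other rounds. This gives the stated number of rounds.

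It remains to check that the speakers are dissenters. Every round but the very last ends with a public lead of at least $2\sqrt R/(1-\kappa)$ for the speaker's side. Given the run of the script, the audience's margins are independent. By Lemma 4(a), each has mean at least $(2-o(1))\sqrt R$ towards that side, and variance at most $R/3$.

By Chebyshev's inequality, each audience member supports that side with probability at least $3/4$. By (F1), that side wins the vote except with probability $e^{-\Omega(n)}=o(1/m)$. The next speaker supports the other side, and so dissents. A union bound covers all rounds of both scripts.

Finally, the initial votes are independent given the world, and each alternative has probability $\Omega(1)$ by Lemma 4(c). By Berry–Esseen, a tie has probability $o(1)$. Without a tie, the relay selects the script whose first speaker dissents. ∎

**Proof (Theorem 1).** (a) By Proposition 2, it suffices to attain the stated accuracy. Let $\gamma>0$, fix $\alpha\in((1-\gamma)^2,1)$, and take $R_f=\alpha m$. For small $\delta$, Proposition 3 shows that the relay finishes within $r$ rounds with a split jury, with high probability. Either verdict then has a supporter.

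Put $U_f=\lfloor R_f/2\rfloor$. The chair records the value $\hat x_j$ of $x_j$ when $U=U_f$, and the value $\hat y_j$ of $y_j$ when $V=U_f$. Her verdict follows the sign of

$$Y=\sum_{j\in\text{audience}}(\hat x_j-\hat y_j).$$

The choice of script depends on the audience through the initial vote, so we check that it does not affect the law of $Y$. Condition on the world, the batches' draws, the speakers' random choices in both scripts, and the audience's initial counts. These determine the script used and its order of disclosure. If the relay stops early, extend that order by a fixed rule for the purpose of defining $Y$.

The audience's sets of $a$-items and $b$-items are still independent and uniform given their sizes. So the conditional law of $Y$ is the same for every order, and $Y$ has the law it would have for a fixed public set with $U=V=U_f$.

By Lemma 4(a), its terms are then independent, with mean $\pm kd/m$ and variance $(1+o(1))\kappa(1-\kappa)\alpha m$. By (F1), their third absolute central moments are $O(m^{3/2})$. By Berry–Esseen, the sign of $Y$ is correct with probability tending to $\Phi(\sqrt{c/\alpha})$. Let $\alpha\downarrow(1-\gamma)^2$.

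For $\gamma=0$, use no rounds and follow the sign of $\sum_jM_j$. A nonzero sum guarantees a supporter, and the same calculation gives $\Phi(\sqrt c)$.

(b) Choose $\delta$ with $1/(1-3\delta)<\gamma$, and take $R_f=d^2n^\delta$. By Proposition 3, the relay finishes within $r$ rounds with high probability.

Consider the final state of either script, say in world $a$. There $U=V$ and $M_j=x_j-y_j$. Let $\pi$ be the law of $(x_j,y_j)$ for an audience member, given the run of the script. For $x>y$ with $\pi(y,x)>0$,

$$\frac{\pi(x,y)}{\pi(y,x)}=\frac{\binom Ux\binom{U-d}y}{\binom Uy\binom{U-d}x}=\prod_{h=0}^{d-1}\frac{U-h-y}{U-h-x}\ge1+\frac{d(x-y)}U.$$

Summing over $x>y$ gives

$$\Pr[M_j>0]-\Pr[M_j<0]\ge\frac dU\,\mathbb E\max(-M_j,0). \tag{4}$$

By Lemma 4(c) with $q=1$, the right side is $\Omega(d/\sqrt R)=\Omega(n^{-\delta/2})$. By (F1), $a$ leads in the audience by $\Omega(n^{1-\delta/2})$ votes with high probability. This exceeds the $O(n^{1-\delta}\ln m)$ votes of all the batches. A union bound over the two scripts completes the proof. ∎

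**Proof (Remark 1).** Inequality (4) also holds at time $0$. For $d\le\sqrt m$, (F3) shows that its right side is $\Omega(d/\sqrt m)$. For fixed $m$ and $k$, its left side is nondecreasing in $d$. So the expected vote of each agent favors the better alternative by $\Omega(\min(1,d/\sqrt m))$, and (F1) gives the claim. ∎
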